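# The critical ramp rate of a stochastic model for demand-response with age-dependent evaporation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a ramp-constrained electricity supply in which one unit of demand, delayed for $a$ time slots, grows to $g(a)$ units. The profile $g$ is nondecreasing and submultiplicative, and its growth per slot is smaller than the rate at which delayed demand returns. The noise is iid, with zero mean and finite variance, and is unbounded below. We show that there is a critical ramp-up rate $\zeta_c\in[0,\infty]$, and we express it through $g$ and the area under a random walk excursion. Above $\zeta_c$, every threshold policy that serves new demand before delayed demand is stable. Below $\zeta_c$, no causal policy keeps both the reserve and the backlog bounded in probability. For Gaussian noise, the transition takes place at nearly quadratic growth: if $g(a)\sim ca^2/\log a$, then $\zeta_c=\sigma(3c/4)^{1/4}$. We also show that the system can be made recurrent if and only if $\sum_a a/g(a)=\infty$.

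## 1. Introduction

Generation can be increased only at a limited rate, so a grid with volatile sources goes through occasional shortages [4, 13]. Demand-response absorbs a shortage by delaying consumption. The delayed consumption comes back, possibly larger than it was, and may cause a further shortage. It is therefore important to know how much growth of delayed demand a ramp-constrained supply can withstand.

Le Boudec and Tomozei [10] studied this feedback in a model where a constant fraction $\mu$ of the backlog, the *evaporation*, disappears in each slot. They proved that a threshold policy is stable for $\mu>0$ and unstable for $\mu<0$, and they conjectured stability for $\mu=0$. They also observed that heat pumps may have negative evaporation, and asked how it could be controlled.

Constant negative evaporation means that delayed demand grows exponentially, forever. This is a special kind of inefficiency: a heat pump that catches up after a delay works less efficiently, but its efficiency does not tend to zero. We therefore let evaporation depend on the age of the demand. One unit delayed for $a$ slots becomes $g(a)$ units. We assume that $g$ is nondecreasing and submultiplicative, and that delayed demand returns faster than it grows. The noise is iid, with zero mean and finite variance, and is unbounded below.

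Our main result determines the ramp-up rate $\zeta$ needed for stability, for every such profile and noise distribution. There is a critical rate $\zeta_c$, given by a series test. If $\zeta>\zeta_c$, the threshold rule of [10] is stable, provided that new demand is served before delayed demand. This rule observes only the instantaneous reserve. If $\zeta<\zeta_c$, every causal policy fails, even one that observes the whole backlog and chooses which demand to serve. We do not decide the case $\zeta=\zeta_c$.

The mechanism is as follows. A shortage leaves a debt $A$, the area under the deficit. After $t$ further slots of ramping, the surplus is about $\zeta t$, and it repays $\zeta t/g(t)$ units of the original debt. The debt is thus repaid when $\zeta\sum_{t\le n}t/g(t)$ reaches $A$, and stability requires this time to have a finite mean. The difficulty is to show that a single shortage gives the right criterion, although new shortages occur during repayment and the tail of the noise is arbitrary.

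The criterion shows that the sign of the evaporation does not decide stability. At most linear growth can be stabilized at every ramp rate. With Gaussian noise, the same is true whenever $g(a)=o(a^2/\log a)$. For bounded $g$, stability holds for any stationary ergodic noise of zero mean. The order of service is essential, however: under our iid assumptions, serving returning demand first makes the system transient for every nonconstant profile. This gives one answer to the question of how to control negative evaporation.

Section 2 presents the model and related work. Section 3 states the results, and Section 4 proves them. The appendix contains a large deviation estimate used to compute $\zeta_c$.

## 2. Model and assumptions

### 2.1. Assumptions and notation

Time is slotted. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The *margin* $U(t)$ is the actual supply minus the natural demand, that is, minus the demand that would exist if nothing had been delayed. As in [10],

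$$U(t+1)=U(t)+I(t)+N(t+1),\qquad -\xi\le I(t)\le\zeta, \tag{1}$$

where $I$ is the control, $N$ is the noise, and $\zeta,\xi>0$ are the ramp-up and ramp-down rates.

Let $z_a(t)\ge0$ be the backlogged demand of age $a\ge 0$, and let $Z(t)=\sum_a z_a(t)$. The initial state is arbitrary, with $Z(0)<\infty$. In slot $t$, an amount $f(t)\ge0$ of natural demand is denied, and an amount $y_a(t)\in[0,z_a(t)]$ of the backlog of age $a$ is served. The supply must cover what is served:

$$\sum_a y_a(t)\le U(t)+f(t). \tag{2}$$

The backlog evolves as

$$z_0(t+1)=f(t),\qquad z_{a+1}(t+1)=\frac{g(a+1)}{g(a)}\,z_a(t)-y_a(t). \tag{3}$$

The evaporation at age $a$ is thus $1-g(a+1)/g(a)$.

The *returning demand* $B(t)$ is the part of the backlog that is expressed in slot $t$. We assume only that $\lambda Z(t)\le B(t)\le Z(t)$ for a fixed $\lambda\in(0,1]$. The *reserve* is $R(t)=U(t)-B(t)$.

The following assumption holds throughout.

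**(G)** The profile $g$ is nondecreasing, $g(0)=1$, $g(a+b)\le g(a)g(b)$ for all $a,b$, and $g(1)<1+\lambda$.

Submultiplicativity says that one long delay costs no more than two consecutive short ones. It holds whenever $\log g$ is concave and $g(0)=1$. The last condition says that the backlog shrinks when all returning demand is served. Any function $ca^\theta(\log a)^k$ with $c,\theta>0$ agrees, for large $a$, with a profile satisfying (G): it suffices to make $\log g$ linear on a long initial interval.

### 2.2. The stochastic model

Unless stated otherwise, we also assume the following.

**(N)** The variables $N(t)$ are iid, with mean $0$ and variance $\sigma^2<\infty$, and $\mathbb P(N<-x)>0$ for every $x$.

A *policy* is any causal choice of $I,f,y,B$ that respects the constraints above. Causal means that these processes and $N$ are adapted to a filtration $(\mathcal F_t)$ such that $N(t+1)$ is independent of $\mathcal F_t$.

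A *threshold policy* has a target reserve $r^*\ge\zeta$ and satisfies

$$I(t)=\max\big(\min(\zeta,\,r^*-R(t)),\,-\xi\big), \tag{4}$$

$$f(t)=U(t)^-,\qquad \sum_a y_a(t)=\min\big(B(t),U(t)^+\big). \tag{5}$$

Rule (5) serves natural demand first: appliances give up their catch-up consumption before their ordinary consumption. The choice of $B(t)$ and the division of service among ages remain arbitrary.

Take $g(a)=(1-\mu)^a$ with $-\lambda<\mu\le0$, and $B=\lambda Z$. Then (3) and (5) give
$$Z(t+1)=(1-\lambda-\mu)Z(t)+R(t)^-,$$
and $(R,Z)$ is exactly the Markov chain of [10].

Set $L(t)=|U(t)|+Z(t)$, which is within a factor $2$ of $|R(t)|+Z(t)$. We call the system

- *stable* if there is a finite stationary process $M$ such that, almost surely, $L(t)\le M(t)$ for all large $t$;
- *null* if, for every $K$, the fraction of slots with $L(t)\le K$ tends to $0$ almost surely;
- *recurrent* if, for some $K$ independent of the initial state, $L(t)\le K$ infinitely often almost surely;
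- *transient* if $L(t)\to\infty$ almost surely.

A stable system is bounded in probability, meaning that $\sup_t\mathbb P(L(t)>K)\to0$ as $K\to\infty$. A null system is not.

Extend the noise to a stationary sequence indexed by $\mathbb Z$. Define $S_0=0$, $S_t-S_{t-1}=N(t)$, and

$$X_t=-\zeta-N(t),\qquad H_0=0,\qquad H_t=X_1+\dots+X_t.$$

The walk $H$ is the deficit of a supplier that starts with zero margin and always ramps up at full rate. The length, height and area of its first excursion are

$$\nu=\inf\{t\ge1:H_t\le0\},\qquad D=\max_{0\le t<\nu}H_t,\qquad A=A_\zeta=\sum_{0\le t<\nu}H_t.$$

Finally, let

$$\varphi(n)=\sum_{t=1}^n\frac{t}{g(t)}.$$

### 2.3. Related models

The closest work is [10], from which we take (1), (4) and the notion of evaporation. It builds on the ramp-constrained models of Cho and Meyn [4] and Meyn et al. [13], where unserved demand does not return. The analysis in [10] uses Lyapunov functions for a two-dimensional Markov chain. Here the state is infinite-dimensional and the policy need not be Markovian. We instead compare the system with a stationary process, in the spirit of Loynes [12].

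Work that grows while it waits appears in queues with waiting-dependent service times [15] and in the scheduling of deteriorating jobs [3]. Those models have no ramp-controlled capacity. In ours, capacity can increase linearly in time, which is the source of the quadratic boundary. Theorem 1 is a maximal stability statement of the kind introduced by Tassiulas and Ephremides [16], with the ramp rate as the scarce resource.

The tail of $A$ has been studied by Borovkov, Boxma and Palmowski [2] and by Denisov, Perfilev and Wachtel [5] for heavy-tailed increments, and by Duffy and Meyn [6] for light-tailed ones. The exponent that we use in Theorem 3(ii) is the one found in [6]. Theorem 1 does not rely on such asymptotics. Its proof uses the rearrangement behind Sparre Andersen's equivalence principle (see Feller [7, XII.8] and Bertoin [1]) and a truncation in the style of Fuk and Nagaev [8].

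## 3. System stability under a threshold policy

### 3.1. The critical ramp rate

Define

$$\zeta_c=\inf\Big\{\zeta>0:\ \sum_{n\ge1}\mathbb P\big(A_\zeta>\zeta\varphi(n)\big)<\infty\Big\}, \tag{6}$$

with $\inf\emptyset=\infty$. The series is nonincreasing in $\zeta$, because $A_\zeta$ is. The value $\zeta_c$ depends only on $g$ and the law of the noise.

**Theorem 1.** *Assume (G) and (N).*

*(i) If $\zeta>\zeta_c$, the system is stable under every threshold policy.*

*(ii) If $\zeta<\zeta_c$, the system is null under every policy.*

The proof rests on four lemmas, which are proved in Section 4. Call slot $t$ *calm* if $U(t)\ge\lambda Z(t)$, and *stressed* otherwise. A *crisis* is a maximal run of stressed slots. Put

$$\rho=\max\big(g(1)-\lambda,\tfrac12\big)<1,\qquad \kappa=\frac1{\lambda(1-\rho)},$$

$$T=\inf\Big\{n\ge1:\ \kappa X_1^++\sum_{t=1}^nH_t^+<\sum_{t=1}^n\frac{H_t^-}{g(t)}\Big\},\qquad V=\sum_{t=1}^T\big(\zeta+|N(t)|\big). \tag{7}$$

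Let $T_s,V_s$ be the same quantities computed from $N(s+1),N(s+2),\dots$

The first lemma bounds a crisis in terms of the noise alone, whatever the calm state from which it starts.

**Lemma 1.** *Consider a threshold policy. Suppose that $\varphi(\infty)=\infty$ and $S_t/t\to0$ as $t\to\infty$. Then every crisis ends and every $T_s$ is finite. If $s$ is calm, then $Z(s+1)\le\rho Z(s)$. If moreover $s+1$ is stressed, then $Z(s)<\kappa X_{s+1}$, the next calm slot $e$ satisfies $e\le s+T_s$, and*

$$|U(t)|\le\kappa V_s,\qquad Z(t)\le\kappa V_sT_s\,g(T_s)\qquad(s<t\le e).$$

**Lemma 2.** *Let the noise be any stationary ergodic sequence of mean zero. If $\varphi(\infty)=\infty$ and $V_s/|s|\to0$ almost surely as $s\to-\infty$, then the system is stable under every threshold policy.*

The next lemma is the main estimate. It shows that the area of one excursion controls a whole crisis.

**Lemma 3.** *If $\sum_n\mathbb P(A_\zeta>\zeta'\varphi(n))<\infty$ for some $\zeta'\in(0,\zeta)$, then $\mathbb E\,T<\infty$.*

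The last lemma applies to all policies.

**Lemma 4.** *For $K>0$ and $\zeta'>\zeta$ there is $c>0$ such that, for every policy and all $s,n$, on the event $\{U(s)\le K\}$,*

$$\mathbb P\big(L(t)>K\text{ for all }s<t\le s+n\ \big|\ \mathcal F_s\big)\ \ge\ c\,\mathbb P\big(A_\zeta>\zeta'\varphi(n)+K\big).$$

### 3.2. Recurrence and the location of the boundary

A null system may still recover from every shortage. Whether it can do so depends only on the profile.

**Theorem 2.** *Assume (G) and (N), and let $\zeta>0$ be arbitrary. If $\sum_a a/g(a)=\infty$, the system is recurrent under every threshold policy. If $\sum_a a/g(a)<\infty$, it is transient under every policy.*

We next evaluate $\zeta_c$. The notation $g(a)\asymp a^\theta$ means that the ratio stays between two positive constants for large $a$.

**Theorem 3.** *Assume (G) and (N).*

*(i) If $g(a)=O(a)$, then $\zeta_c=0$. If $g(a)\asymp a^\theta$ with $1<\theta<2$, then $\zeta_c=0$ when $\mathbb E(N^-)^{2/(2-\theta)}<\infty$, and $\zeta_c=\infty$ otherwise.*

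*(ii) Suppose that $\mathbb Ee^{-sN}<\infty$ for all $s>0$ and that $g(a)\log a/a^2\to c\in[0,\infty)$. Then $\zeta_c$ is the unique nonnegative solution of*

$$2\zeta J(\zeta)=c,\qquad\text{where}\quad J(\zeta)=\int_0^\infty\big(\zeta s-\log\mathbb Ee^{-sN}\big)^+ds.$$

*For Gaussian noise, $\zeta_c=\sigma(3c/4)^{1/4}$.*

*(iii) If $g(a)\log a/a^2\to\infty$, then $\zeta_c=\infty$.*

For Gaussian noise we obtain the following picture. The entries "null" and "transient" hold for every policy.

| Profile | Behavior under a threshold policy |
|---|---|
| $g(a)=o(a^2/\log a)$ | stable for every $\zeta$ |
| $g(a)\sim ca^2/\log a$ and $\zeta>\sigma(3c/4)^{1/4}$ | stable |
| $g(a)\sim ca^2/\log a$ and $\zeta<\sigma(3c/4)^{1/4}$ | recurrent and null |
| $g(a)\asymp a^2$ | recurrent and null for every $\zeta$ |
| $g(a)\asymp a^\theta$ with $\theta>2$, or exponential growth | transient for every $\zeta$ |

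### 3.3. Bounded profiles and the order of service

Bounded profiles arise naturally. Suppose that an appliance owes a fixed amount of heat, and that after a delay $a$ it delivers this heat with coefficient of performance $\epsilon(a)\ge\epsilon_{\min}>0$. Then $g(a)=\epsilon(0)/\epsilon(a)$ is bounded. For such profiles the noise may be dependent, but the order of service still matters.

**Theorem 4.** *Assume (G).*

*(i) If $g$ is bounded and the noise is any stationary ergodic sequence of mean zero, the system is stable under every threshold policy.*

*(ii) Assume (N), and let $g$ be nonconstant. Suppose that returning demand is served first, so that $\sum_ay_a=B$ and $f=(B-U)^+$. Then the system is transient, whatever the causal rule for $I$.*

For constant evaporation, our results give the conjecture of [10] and an almost sure form of its instability theorem.

**Corollary 1.** *Consider the chain $(R,Z)$ of [10], with $0<\lambda\le1$, $r^*\ge\zeta$, and iid noise of zero mean and finite variance with a continuous, everywhere positive density. If $\mu=0$, the chain is positive Harris and aperiodic, and converges in total variation to its invariant law. If $-\lambda<\mu<0$, then $|R(t)|+Z(t)\to\infty$ almost surely.*

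**Remark.** The proofs of stability and recurrence use only that the $z_a(t+1)$ are nonnegative and at most the right-hand sides of (3). These conclusions therefore persist if some demand grows more slowly than $g$ in each slot, evaporates, or is dropped because it is not adaptive.

## 4. Proofs

We use three standard facts, which hold under (N).

**(F1)** For $\delta>0$, the probability $p_\delta=\mathbb P(S_t\le\delta t\text{ for all }t\ge1)$ is positive, because $S_t-\delta t$ drifts to $-\infty$ [7, XII.2].

**(F2)** If $p\ge1$ and $\mathbb E(N^-)^p<\infty$, then $\nu$ and $\sum_{t=1}^{\nu}X_t^+$ have finite $p$-th moments [9, Theorems 3.3.1 and 1.5.2]. Hence $\mathbb ED^p<\infty$, and $\mathbb EA^{p/2}<\infty$ since $A\le\nu D$. In particular $\nu$, $D$ and $A$ are integrable. So is $H_\nu$, by Wald's identity.

**(F3)** For a random walk with iid increments $Y$ of positive mean, the mean overshoot above any nonnegative level is at most $\mathbb EY^2/\mathbb EY$ [11].

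### 4.1. Proof of Lemma 1

In a stressed slot we have $R<0$. Hence $I=\zeta$ by (4), and $\sum_ay_a=U^+$ by (5).

Suppose that slots $s+1,\dots,s+n$ are stressed. For $t\ge1$, put

$$W_t=\sum_a\frac{g\big((a-t+1)^+\big)}{g(a)}\,z_a(s+t).$$

Every weight in this sum is at least $1/g(t-1)$. This follows from submultiplicativity if $a\ge t-1$, and from monotonicity otherwise. Thus $Z(s+t)\le g(t-1)W_t$. Also $W_1=Z(s+1)$, and by (3), for $t\le n$,

$$W_{t+1}\le W_t+U(s+t)^--\frac{U(s+t)^+}{g(t)}.$$

Consequently,

$$0\le W_{n+1}\le Z(s+1)+\sum_{t=1}^n\Big(U(s+t)^--\frac{U(s+t)^+}{g(t)}\Big). \tag{8}$$

If the crisis never ended, we would have $U(s+t)/t\to\zeta$, and the right-hand side would tend to $-\infty$. So every crisis ends. In the same way, $H_t/t\to-\zeta$ shows that $T$, and each $T_s$, is finite.

Now let $s$ be calm. Then $f(s)=0$ and at least $\lambda Z(s)$ is served. Since $g(a+1)/g(a)\le g(1)$, we obtain $Z(s+1)\le\rho Z(s)$. By (4),

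$$U(s)+I(s)\ge\min\big(U(s)+\zeta,\ r^*+B(s)\big)\ge\lambda Z(s)+\zeta.$$

If $s+1$ is stressed, it follows that

$$\lambda Z(s)-X_{s+1}\le U(s+1)<\lambda Z(s+1)\le\lambda\rho Z(s).$$

Hence $Z(s+1)\le Z(s)<\kappa X_{s+1}$ and $-X_{s+1}\le U(s+1)\le\kappa X_{s+1}$.

The ramp-up is maximal throughout the crisis, so $U(s+t)\ge-(X_{s+1}+\dots+X_{s+t})$ for $s<s+t\le e$. The summand in (8) is nonincreasing in $U(s+t)$. Therefore the inequality that defines $T_s$ fails for every $n<e-s$, which gives $e\le s+T_s$.

Summing the increments of $U$ gives $|U(t)|\le\kappa V_s$ for $s<t\le e$. Then (8) gives $W_t\le t\kappa V_s$ for $t\le e-s$, and the bound on $Z$ follows. ∎

### 4.2. Proof of Lemma 2

Lemma 1 applies, by the ergodic theorem. Since $\zeta T_s\le V_s=o(|s|)$, for each $t$ only finitely many $s<t$ satisfy $s+T_s\ge t$. Thus

$$M_1(t)=\max\{2\kappa V_sT_s\,g(T_s):\ s<t\le s+T_s\}$$

is finite. By Lemma 1, $L(t)\le M_1(t)$ in every stressed slot after the first calm one.

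For calm slots, let $k=2/(1-\rho)$ and $Q=U+kZ$. In a calm slot $U\ge0$, so $L\le Q$. By (4), $U+I\le\max(U-\xi,\,r^*+Z)$. Since $k\rho=k-2$, for calm $t$ we have

$$Q(t+1)-N(t+1)\le\max\big(Q(t)-\xi,\ r^*+(k-1)Z(t)\big).$$

The second argument equals $Q(t)+r^*-U(t)-Z(t)$. It is at most $Q(t)-\xi$ if $U(t)+Z(t)\ge r^*+\xi$, and at most $K_0=r^*+k(r^*+\xi)$ otherwise. Hence

$$Q(t+1)\le\max(Q(t)-\xi,\ K_0)+N(t+1). \tag{9}$$

Define
$$M_2(t)=\sup_{j\le t}\big(S_t-S_j-\xi(t-j)/2\big),$$
which is finite by the ergodic theorem. Let $t$ be calm, and let $e$ be the first slot of the calm run that contains it. Iterating (9) gives

$$Q(t)\le K_0+\xi+M_2(t)+\big(Q(e)-\xi(t-e)/2\big)^+.$$

If $e$ is the first calm slot of the trajectory, the last term vanishes for large $t$. Otherwise, $e$ ends a crisis that follows a calm slot $s$. Lemma 1 and $Z(e)\le U(e)/\lambda$ then bound the last term by

$$M_3(t)=\sup_{s<t}\Big(\kappa(1+k/\lambda)V_s+\xi T_s/2-\xi(t-s)/2\Big)^+,$$

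which is finite by hypothesis.

Each $M_i(t)$ is a fixed function of the noise shifted by $t$. So $M=K_0+\xi+M_1+M_2+M_3$ is stationary, and $L(t)\le M(t)$ for all large $t$. ∎

### 4.3. Proof of Lemma 3

We need two estimates on the walk $H$. The first compares the area of many excursions with the area of one.

**Lemma 5.** *For $m\ge1$ and $v\ge0$,*
$$\mathbb P\Big(\sum_{t=1}^mH_t^+>v\Big)\le m\,\mathbb P(A>v).$$

*Proof.* Let $t_1<\dots<t_k$ be the times $t\le m$ at which $H_t>0$. Rearrange the increments by listing $X_{t_1},\dots,X_{t_k}$ first, and then the others in their original order. Let $H'$ be the rearranged walk.

We have $H'_i\ge H_{t_i}>0$ for $1\le i\le k$, by induction on $i$. Indeed,
$$H'_i=H_{t_i}+\big(H'_{i-1}-H_{t_i-1}\big),$$
and either $t_i-1=t_{i-1}$ or $H_{t_i-1}\le0\le H'_{i-1}$. So the first excursion of $H'$ has area at least $\sum_{t=1}^mH_t^+$.

For fixed $k$, the rearrangement is injective. The sum of all increments is $H_m$, and its sign tells us which of the two lists ends with $X_m$. Removing this increment and repeating recovers the original sequence.

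On each event that prescribes $\{t_1,\dots,t_k\}$, the rearrangement is a fixed permutation of iid coordinates, so it preserves probability. For fixed $k$, the images of these events are disjoint. Hence the probability that there are exactly $k$ positive times and the total area exceeds $v$ is at most $\mathbb P(A>v)$. Sum over $k=1,\dots,m$. ∎

Write $q(x)=\mathbb P(D>x)$. By (N), $0<\mathbb P(X_1>x)\le q(x)<1$ for $x>0$. Put $\ell_0=-2\log q(1)$.

**Lemma 6.** *(a) For $x>0$, $\mathbb P(A>x^2/(4\zeta))\ge p_\zeta\,q(x)$. For $x\ge1$, $q(x)\ge e^{-\ell_0x}$.*

*(b) For $\delta\in(0,\zeta)$ there is $C$ such that, for all $x\ge1$,*

$$\mathbb P\Big(\sum_{j=1}^t\min(X_j,x)>Cx-(\zeta-\delta)t\ \text{ for some }t\Big)\le q(x).$$

*Proof.* (a) Restart the walk at the first time $\tau<\nu$ with $H_\tau>x$. With probability $p_\zeta$ we have $H_{\tau+j}\ge H_\tau-2\zeta j$ for all $j$. In that case
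$$A>\sum_{j\ge0}(x-2\zeta j)^+\ge \frac{x^2}{4\zeta}.$$

Restarting at $\tau$ also shows that $q(x+x')\ge q(x)q(x')$. Hence

$$q(x)\ge q(u)^{\lceil x/u\rceil}\ge q(u)^{2x/u}\qquad(0<u\le x). \tag{10}$$

The choice $u=1$ completes (a).

(b) Write $q(x)=e^{-\ell x}$, so that $0<\ell\le\ell_0$. By (10), $\mathbb P(X_1>u)\le e^{-\ell u/2}$ for $0<u\le x$. Let $Y=\min(X_1,x)$ and $\beta=\ell/C$, where $C\ge16$. Then

$$\mathbb Ee^{4\beta Y^+}\le1+\int_0^x4\beta e^{(4\beta-\ell/2)u}\,du\le2.$$

For real $w$ we have $e^w\le1+w+|w|^{3/2}e^{w^+}$. Hölder's inequality and $\mathbb EY\le-\zeta$ therefore give

$$\mathbb Ee^{\beta Y}\le1-\beta\zeta+2\beta^{3/2}(\mathbb EX_1^2)^{3/4}.$$

Choose $C$ so large that $2(\ell_0/C)^{1/2}(\mathbb EX_1^2)^{3/4}\le\delta$. Then $\mathbb Ee^{\beta Y}\le e^{-\beta(\zeta-\delta)}$, so
$$\exp\Big(\beta\sum_{j=1}^t\big[\min(X_j,x)+\zeta-\delta\big]\Big)$$
is a supermartingale. The maximal inequality bounds the probability in (b) by $e^{-\beta Cx}=q(x)$. ∎

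We now prove Lemma 3. The argument uses only that $g$ is nondecreasing and at least $1$. If $g$ is bounded, replace $g(t)$ by $(1+t)g(t)$ in $\varphi$ and in (7), keeping $\kappa$ unchanged. This can only increase $T$. The hypothesis still holds, because the new $\varphi$ grows linearly and $\mathbb EA<\infty$. We may thus assume that $g\to\infty$, so that $\varphi(n)=o(n^2)$. Since $A$ is unbounded, the hypothesis also forces $\varphi(n)\to\infty$.

Define $\varepsilon\in(0,1/4)$ by $\zeta'=(1-4\varepsilon)\zeta$. Put $\delta=\varepsilon\zeta/2$, and take $C$ from Lemma 6(b). For large $n$, set

$$v=\zeta\varphi(n),\qquad x=2\sqrt{\zeta v},\qquad m=\lceil Cx/\delta\rceil,\qquad \eta=\varepsilon v/m.$$

Each of $x,m,\eta$ has the order of $\sqrt v$, and $m<n$. Also set

$$\pi_n=\mathbb P\big(A>(1-4\varepsilon)v\big),\qquad \Theta_n=\sum_{j=0}^{n-1}\mathbb P(T>j)\ge1.$$

By hypothesis $\sum_n\pi_n<\infty$. We will show that, for a constant $C'$ and all large $n$,

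$$\mathbb P(T>n)\le C'\pi_n\Theta_n. \tag{11}$$

This gives $\Theta_{n+1}\le(1+C'\pi_n)\Theta_n$, and hence $\mathbb ET=\lim_n\Theta_n<\infty$.

*Step 1: confining the deficit to $m$ slots.* Let $\Omega_n$ be the event that $X_t\le x$ and $H_t\le Cx-(\zeta-\delta)t$ for all $1\le t\le n$. The event $\{T>t-1\}$ is independent of $X_t$. So Lemma 6 yields

$$\mathbb P(T>n,\ \Omega_n^c)\le\sum_{t=1}^n\mathbb P(T>t-1)\,\mathbb P(X_1>x)+q(x)\le\frac{2}{p_\zeta}\,\pi_n\Theta_n. \tag{12}$$

On $\Omega_n$ we have $H_t\le-(1-\varepsilon)\zeta t$ for $m\le t\le n$. Therefore

$$\sum_{t=1}^n\frac{H_t^-}{g(t)}-\kappa X_1^+\ge(1-\varepsilon)\zeta\big(\varphi(n)-\varphi(m)\big)-\kappa x=(1-\varepsilon)v-o(v).$$

By (7), for large $n$, on $\{T>n\}\cap\Omega_n$,

$$\sum_{t=1}^mH_t^+>(1-2\varepsilon)v. \tag{13}$$

*Step 2: the first high cycle.* Let $\nu_0=0$ and $\nu_{i+1}=\inf\{t>\nu_i:H_t\le H_{\nu_i}\}$. These times cut the walk into iid cycles. Call a cycle *high* if the walk rises by more than $\eta$ above the level at which the cycle starts.

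Up to the start $s$ of the first high cycle, $H_t\le\eta$. These times contribute at most $m\eta=\varepsilon v$ to (13). Since $H_s\le0$, (13) implies that $s<m$ and that the event

$$E_n=\Big\{D>\eta,\ \ \sum_{t=1}^mH_t^+>(1-3\varepsilon)v\Big\}$$

occurs for the increments after time $s$. For each fixed $s$, these increments are independent of $\{T>s\}$. Summing over the possible values of $s$ gives

$$\mathbb P(T>n,\ \Omega_n)\le\Theta_n\,\mathbb P(E_n). \tag{14}$$

*Step 3: bounding $\mathbb P(E_n)$.* A direct use of Lemma 5 would lose a factor $m$. We recover this factor by varying the starting time.

Let $k=\lfloor c_1\sqrt v\rfloor$. If $c_1>0$ is small enough, then for large $n$ the event

$$\{\text{none of the first $k$ cycles is high},\ \ \nu_k\le m,\ \ H_{\nu_k}\ge-\eta\}$$

has probability at least $1/2$. This follows from the law of large numbers for $\nu_k$ and $H_{\nu_k}$, and from $kq(\eta)\to0$, which holds because $\mathbb ED<\infty$.

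For $0\le i<k$, let $G_i$ be the event that none of the first $i$ cycles is high, $\nu_i\le m$, $H_{\nu_i}\ge-\eta$, and $E_n$ occurs for the increments after $\nu_i$. By the strong Markov property, $\mathbb P(G_i)\ge\mathbb P(E_n)/2$. The $G_i$ are disjoint, because on $G_i$ the first high cycle starts at $\nu_i$. On each of them,

$$\sum_{t=1}^{2m}H_t^+>(1-3\varepsilon)v-m\eta=(1-4\varepsilon)v.$$

Lemma 5 now gives $k\,\mathbb P(E_n)/2\le2m\pi_n$. The ratio $m/k$ is bounded, so $\mathbb P(E_n)=O(\pi_n)$. Together with (12) and (14), this proves (11). ∎

### 4.4. Proof of Lemma 4

Put $b=\zeta'\varphi(n)+K$. Consider the following three successive events.

1. $N(s+1)<-2K-\zeta$.
2. The walk $H$ built from $N(s+2),N(s+3),\dots$ has $A>b$. On this event, let $j<\nu$ be the first index with $H_1+\dots+H_j>b$, and let $\tau=s+1+j$. This is a stopping time.
3. $S_{\tau+k}-S_\tau\le(\zeta'-\zeta)k$ for all $k\ge1$.

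Given $\mathcal F_s$, all three occur with probability $c\,\mathbb P(A>b)$, where
$$c=\mathbb P(N<-2K-\zeta)\,p_{\zeta'-\zeta}>0.$$
Assume that they occur. Since $I\le\zeta$ and $U(s)\le K$,

$$U(s+1+i)<-K-H_i\quad(0\le i\le j),\qquad U(\tau+k)\le\zeta'k\quad(k\ge1).$$

In particular, $L>K$ in slots $s+1,\dots,\tau$.

Let $P(t)=\sum_az_a(t)/g(a)$. By (2) and (3), $P(t+1)\ge P(t)-U(t)$. Hence $P(\tau+1)>b$.

After time $\tau$, the policy may deny new demand in order to serve old demand. To allow for this, we use the weights

$$w(a,k)=\inf_{i\ge0}\frac{g(a+i)}{g(a)\,g(k+i)}.$$

The definition and (G) give

$$w(a,k)\le\frac1{g(k)}=w(0,k),\qquad w(a,0)\ge\frac1{g(a)},\qquad \frac{g(a+1)}{g(a)}\,w(a+1,k+1)\ge w(a,k).$$

Let $W_k=\sum_aw(a,k)\,z_a(\tau+1+k)$. Then $W_0\ge P(\tau+1)>b$. With $f$ and $y_a$ evaluated in slot $\tau+1+k$, (3) and (2) give

$$W_{k+1}\ge W_k+\frac{f-\sum_ay_a}{g(k+1)}\ge W_k-\frac{\zeta'(k+1)}{g(k+1)}.$$

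For $0\le k\le n$, it follows that
$$Z(\tau+1+k)\ge W_k>b-\zeta'\varphi(k)\ge K.$$
Thus $L>K$ in all slots $s+1,\dots,\tau+1+n$. ∎

### 4.5. Proof of Theorem 1

(i) Choose $\zeta'\in(\zeta_c,\zeta)$. The series in (6) converges at $\zeta'$, and $A_\zeta\le A_{\zeta'}$. Hence $\varphi(\infty)=\infty$, and Lemma 3 gives $\mathbb ET<\infty$. Wald's identity gives $\mathbb EV<\infty$. The $V_s$ are identically distributed, so $V_s/|s|\to0$ almost surely by the Borel–Cantelli lemma. Lemma 2 applies.

(ii) Fix $K>0$ and choose $\zeta<\zeta'<\zeta''<\zeta_c$. We claim that

$$\sum_n\mathbb P\big(A_\zeta>\zeta'\varphi(n)+K\big)=\infty. \tag{15}$$

If $\varphi$ is bounded, the terms are bounded away from zero. Otherwise they are eventually at least $\mathbb P(A_{\zeta''}>\zeta''\varphi(n))$, which is not summable.

Let $\tau_1<\tau_2<\dots$ be the slots with $L\le K$. For an integer $r$, put $\Delta_i=\min(\tau_{i+1}-\tau_i,r)$, with $\Delta_i=r$ if $\tau_i$ or $\tau_{i+1}$ does not exist. By Lemma 4,

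$$\mathbb E[\Delta_i\mid\mathcal F_{\tau_i}]\ge d_r:=c\sum_{n=1}^{r-1}\mathbb P\big(A_\zeta>\zeta'\varphi(n)+K\big).$$

By the strong law for bounded martingale differences, almost surely either there are finitely many $\tau_i$ or $\liminf_i\tau_i/i\ge d_r$. By (15), $d_r\to\infty$ as $r\to\infty$. So the slots with $L\le K$ have density zero. ∎

### 4.6. Proof of Theorem 2

Suppose that $\varphi(\infty)<\infty$, and let $n\to\infty$ in Lemma 4. Each visit to $\{L\le K\}$ is then the last one with conditional probability at least $c\,\mathbb P(A>\zeta'\varphi(\infty)+K)>0$. So there are almost surely finitely many visits, for every $K$. This is transience.

Now suppose that $\varphi(\infty)=\infty$, and consider a threshold policy. Let $\bar F(z)=\mathbb P(\kappa X_1>z)$. By Chebyshev's inequality, we can choose $K_1$ such that
$$\sum_{i\ge0}\bar F(K_1\rho^{-i})\le\tfrac12.$$

Start from a calm slot $e$. Let $\tau\ge e$ be the first slot that is stressed or has $Z\le K_1$. By Lemma 1, $\tau$ is finite, and $Z(\tau-1-i)>K_1\rho^{-i}$ for $0\le i<\tau-e$. Moreover, a calm slot $t$ can be followed by a stressed one only if $\kappa X_{t+1}>Z(t)$. Hence

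$$\mathbb P(\tau\text{ is stressed}\mid\mathcal F_e)\le\mathbb E\Big[\sum_{e\le t<\tau}\bar F(Z(t))\ \Big|\ \mathcal F_e\Big]\le\frac12.$$

Suppose that $\tau$ is calm, and put $K_2=r^*+\xi+K_1$. From time $\tau$ on, as long as $U\ge K_2$, the slots are calm, $Z\le K_1$, and $I=-\xi$. So $U$ follows a random walk of drift $-\xi$ until the first time that $U<K_2$. At that time $Z\le K_1$. By (F3) and Markov's inequality, with probability at least $1/2$ we also have $|U|\le K_2+2(\xi^2+\sigma^2)/\xi$.

Let $K=K_1+K_2+2(\xi^2+\sigma^2)/\xi$. Since every crisis ends, we have shown that, for every $t$,
$$\mathbb P\big(L(t')\le K\text{ for some }t'\ge t\mid\mathcal F_t\big)\ge\tfrac14.$$
By Lévy's zero-one law, $L(t)\le K$ infinitely often almost surely. ∎

### 4.7. Proof of Theorem 3

(i) If $g(a)=O(a)$, then $\varphi$ grows at least linearly. The series in (6) converges for every $\zeta$, because $\mathbb EA<\infty$.

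If $g(a)\asymp a^\theta$, then $\varphi(n)\asymp n^{2-\theta}$. The series converges exactly when $\mathbb EA^{p/2}<\infty$, where $p=2/(2-\theta)$. By (F2), this holds if $\mathbb E(N^-)^p<\infty$. The converse follows from Lemma 6(a), which gives $\mathbb P(A>x^2/(4\zeta))\ge p_\zeta\,\mathbb P(X_1>x)$.

(ii) The function $\log\mathbb Ee^{-sN}$ is nonnegative, is $o(s)$ as $s\downarrow0$, and is superlinear as $s\to\infty$. Hence $2\zeta J(\zeta)$ is finite and continuous, and increases strictly from $0$ to $\infty$. By the appendix,

$$\log\mathbb P(A_\zeta>v)\sim-2\sqrt{J(\zeta)\,v}\qquad(v\to\infty). \tag{16}$$

If $c>0$, then $\varphi(n)\sim(\log n)^2/(2c)$, so

$$\mathbb P\big(A_\zeta>\zeta\varphi(n)\big)=n^{-\sqrt{2\zeta J(\zeta)/c}+o(1)}.$$

The series converges if $2\zeta J(\zeta)>c$ and diverges if $2\zeta J(\zeta)<c$. If $c=0$, then $\varphi(n)/(\log n)^2\to\infty$, and the series converges for every $\zeta>0$. For Gaussian noise, $J(\zeta)=2\zeta^3/(3\sigma^4)$, which gives the stated value.

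(iii) Here $\varphi(n)=o((\log n)^2)$. By Lemma 6(a), the terms of the series are at least $n^{-o(1)}$. So it diverges for every $\zeta$. ∎

### 4.8. Proof of Theorem 4

(i) We verify the hypothesis of Lemma 2. Let $\bar g=\sup g$. By the ergodic theorem, almost surely as $s\to-\infty$,
$$\Delta_s:=\max_{1\le t\le|s|}|S_{s+t}-S_s|=o(|s|).$$

Fix $\varepsilon\in(0,1)$, and take $n=\lceil\varepsilon|s|\rceil$ in the inequality that defines $T_s$. Its left side is at most $(\kappa+n)\Delta_s=o(s^2)$. Its right side is at least $(\zeta n^2/2-n\Delta_s)/\bar g$. Hence $T_s\le n$ for large $|s|$.

The ergodic theorem applied to $|N|$ now gives $\limsup V_s/|s|\le\varepsilon(\zeta+\mathbb E|N|)$. Let $\varepsilon\downarrow0$.

(ii) Since $g$ is nonconstant and submultiplicative, $\alpha=g(1)-1$ is positive. From $f\ge B-U$ and (3),

$$Z(t+1)\ge Z(t)+\alpha z_0(t)-U(t),\qquad z_0(t+1)\ge\lambda Z(t)-U(t).$$

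Choose $\beta>0$ with $\beta(1+\beta\lambda)\le\alpha$, and put $W=Z+\beta z_0$. Then $W\le(1+\beta)Z$ and

$$W(t+1)\ge(1+\beta\lambda)W(t)-(1+\beta)U(t).$$

Fix $K>0$, and choose
$$b>(1+\beta)\Big(K+2\zeta\sum_{k\ge1}k(1+\beta\lambda)^{-k}\Big).$$
Suppose that $L(s)\le K$. With conditional probability at least $\mathbb P(N<-K-\zeta-b)\,p_\zeta$, we have $U(s+1)<-b$ and $U(s+1+k)\le2\zeta k$ for all $k\ge1$. On this event $L(s+1)>K$ and $W(s+2)>b$. The recursion then gives $W(t)>(1+\beta)K$, and so $Z(t)>K$, for all $t\ge s+2$.

Each visit to $\{L\le K\}$ is therefore the last one with probability bounded below. Transience follows. ∎

### 4.9. Proof of Corollary 1

For $\mu<0$ the statement follows from Theorem 2. Let $\mu=0$, so that $g\equiv1$. One step of the chain has the form

$$(r,z)\mapsto\big(h(r,z)+N,\ (1-\lambda)z+r^-\big),$$

with $h$ continuous. The chain is thus Feller. By Theorem 4(i) it is bounded in probability, so it has an invariant probability by the Krylov–Bogolyubov theorem.

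From an initial state $x$, the value $z_1=Z(1)$ is a continuous function of $x$. Let $p$ be the density of the noise. On $\{z>(1-\lambda)z_1\}$, the law after two steps has density

$$p\big(r_1-h(x)\big)\,p\big(r-h(r_1,z_1)\big),\qquad r_1=(1-\lambda)z_1-z.$$

This density is positive and jointly continuous in $(x,r,z)$. Hence every compact set is small. By Theorem 2, one compact set is visited infinitely often from every initial state, so the chain is Harris recurrent. As it has an invariant probability, it is positive Harris.

From any initial state, the laws after two and three steps both dominate a positive density on a common half-plane $\{z>z^*\}$. They are not mutually singular, so the chain is aperiodic. An aperiodic positive Harris chain converges in total variation from every initial law [14, Theorem 13.3.3]. ∎

## Appendix. The tail of the excursion area

Estimate (16) is due to Duffy and Meyn [6], who assume a sample path large deviation principle. We give a direct proof under the one-sided assumption of Theorem 3(ii).

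Let $\Lambda(s)=\log\mathbb Ee^{sX_1}$ for $s\ge0$. This convex function has a unique positive zero $\gamma$, and $J=J(\zeta)=-\int_0^\gamma\Lambda$. Its first two derivatives are bounded on $[0,\gamma]$. For $n\ge1$ and $1\le j\le n$, put $s_j=\gamma(n+1-j)/n$. Then

$$\sum_{j=1}^ns_jX_j=\frac\gamma n\sum_{t=1}^nH_t,\qquad \sum_{j=1}^n\Lambda(s_j)=-\frac{nJ}\gamma+O(1). \tag{17}$$

*Upper bound.* If $A>v$, then $\sum_{t=1}^nH_t>v$ for some $n$. For $\varepsilon\in(0,1)$, Chernoff's bound and the arithmetic-geometric mean inequality give

$$\mathbb P(A>v)\le C\sum_{n\ge1}e^{-\gamma v/n-nJ/\gamma}\le Ce^{-2\sqrt{(1-\varepsilon)Jv}}\sum_{n\ge1}e^{-\varepsilon nJ/\gamma}.$$

*Lower bound.* Tilt the law of each $X_j$ by $e^{s_jX_j-\Lambda(s_j)}$. Under the tilted law, the increments are independent with bounded variances, and $H_t$ has mean $\psi_t+O(1)$, where

$$\psi_t=-\frac n\gamma\,\Lambda\big(\gamma(1-t/n)\big)\ge0,\qquad \sum_{t=1}^n\psi_t=\frac{n^2J}{\gamma^2}+O(n).$$

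By Kolmogorov's inequality, the event
$$E=\{|H_t-\psi_t|\le\varepsilon n\text{ for all }t\le n\}$$
has tilted probability tending to $1$. Undoing the tilt with (17) gives
$$\mathbb P(E)\ge\exp\big(-2nJ/\gamma-\gamma\varepsilon n-O(1)\big).$$

By Lemma 6(a), for large $n$ the first excursion exceeds $\varepsilon n$ with probability at least $e^{-\ell_0\varepsilon n}$. If $E$ occurs for the increments that follow, the walk stays above $\psi_t$ for $n$ further steps, and $A>\sum_t\psi_t$.

Take $n=\lceil(1+\varepsilon)\gamma\sqrt{v/J}\,\rceil$, so that $\sum_t\psi_t>v$ for large $v$. Letting $v\to\infty$ and then $\varepsilon\downarrow0$ in the two bounds proves (16). ∎
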